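\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Qqs}{\mathcal{Q}_{\rm qs}}
\newcommand{\Qdiss}{\mathcal{Q}_{\rm diss}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Sharp bounds on energy harvesting from anisotropic fluctuations\\
in harmonic traps of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an overdamped Brownian particle with $n\ge2$ degrees of freedom, held in a periodically driven quadratic potential. The degrees of freedom share a friction coefficient $\gamma$, and each is coupled to its own heat bath. For $n=2$, an analysis of small cycles suggested an isoperimetric bound on the fraction $\eta$ of the quasi-static work that a cycle of period $t_f$ can deliver. That bound was recently proved, again for $n=2$, under a lower bound on the entropy. Here we obtain the sharp bound in every dimension. Let $\Delta T$ be the difference between the highest and lowest temperatures, and let $D$ be the least value along the cycle of the product of the two smallest principal standard deviations. Then every cycle with positive quasi-static work obeys $\eta<1-4\pi\gamma D/(k_B\Delta T\,t_f)$, and the constant is optimal for every $n$ and every set of temperatures with $\Delta T>0$. We also find the order of the gap that remains when the smallest variance is bounded below. A lower bound on $D$ is a lower bound on the entropy of all two-dimensional marginals. For $n\ge3$ it cannot be replaced by a bound on the total entropy, since even isentropic cycles then obey no speed limit.
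\end{abstract}

\maketitle

\section{Introduction}

Stochastic thermodynamics assigns work and heat to small systems that are driven in finite time \cite{sekimoto,seifert}. One of its basic models is the Brownian gyrator \cite{filliger}, a trapped particle whose coordinates fluctuate at different temperatures. Movilla Miangolarra \emph{et al.} \cite{olga} showed that cyclic deformation of the trap turns the gyrator into an engine, and that its optimization is an isoperimetric problem in which work is an area and dissipation is a squared Wasserstein length. The formulation was extended to higher-order systems in \cite{geom}. Related isoperimetric bounds in linear response appear in \cite{frim}.

For two degrees of freedom (DoF), Ventura Siches, Movilla Miangolarra and Georgiou \cite{refined} allowed the entropy to vary along the cycle. They found that the best infinitesimal cycles about a state of eccentricity $r_0$ have efficiency $1-4\pi(t_c/t_f)\coth r_0$, where $t_f$ is the period and $t_c$ is a characteristic time, and they conjectured that no cycle exceeds $1-4\pi t_c/t_f$. Zhao and Xu \cite{zhao} recently settled this planar question. The bound holds if the entropy stays above its reference value throughout the cycle, and it fails if only the initial entropy is prescribed. They also proved the isentropic conjecture of \cite{olga}, and showed that anharmonic traps can produce work at arbitrarily short periods.

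The proof in \cite{zhao} expresses the work as a weighted area in a half-plane, a reduction that is specific to two DoF. With $n$ DoF the state space has dimension $n(n+1)/2$, the trap can couple all baths to one another, and the engine does not in general split into planar gyrators. One may ask whether this freedom allows faster or more efficient operation. To our knowledge, no sharp bound has been available for any $n\ge3$.

We prove that, for quadratic traps, the constant $4\pi$ is the sharp one in every dimension, provided that the lower bound on entropy is placed on the two-dimensional marginals. A lower bound on the entropy of marginals of any higher dimension gives no speed limit. Our inequality contains the entropy-floor inequality of \cite{zhao} as the case $n=2$, and strengthens it by a correction of optimal order. For $n=2$ we further show that the small-cycle formula of \cite{refined} is the exact supremum over cycles of all sizes that respect the entropy floor and have eccentricity at most $r_0$.

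\section{Model}

The position $X_t\in\mathbb R^n$, $n\ge2$, follows
\[
dX_t=-\gamma^{-1}K(t)X_t\,dt+\sqrt{2k_BT/\gamma}\;dB_t .
\]
Here $B_t$ is a standard Brownian motion, the symmetric matrix $K(t)$ is the stiffness of the trap, and $T=\diag(T_1,\dots,T_n)$ with $\Delta T:=T_{\max}-T_{\min}>0$. The state is a centered Gaussian whose covariance satisfies
\[
\gamma\dot\Sigma=2k_BT-K\Sigma-\Sigma K .
\]
A \emph{cycle} is a closed, piecewise $C^1$ path $\Sigma(t)$, $0\le t\le t_f$, of positive definite matrices.

Let $\mathcal L_\Sigma[V]=\int_0^\infty e^{-s\Sigma}Ve^{-s\Sigma}ds$ be the solution $S$ of $S\Sigma+\Sigma S=V$. A given cycle is produced by the stiffness $K=\mathcal L_\Sigma[2k_BT-\gamma\dot\Sigma]$. In particular, the trap is confining ($K>0$) whenever $\gamma\dot\Sigma<2k_BT$. Put $S=\mathcal L_\Sigma[\dot\Sigma]$. As in \cite{olga,geom,refined}, the work output is
\[
\mathcal W_{\rm out}=\tfrac12\int_0^{t_f}\Tr[K\dot\Sigma]\,dt=\Qqs-\Qdiss,
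\]
with quasi-static and dissipative parts
\[
\Qqs=k_B\int_0^{t_f}\Tr[TS]\,dt,\qquad
\Qdiss=\frac\gamma2\int_0^{t_f}\norm{\dot\Sigma}_g^2\,dt,\qquad
\norm{\dot\Sigma}_g^2:=2\Tr[S\Sigma S].
\]
When $\Qqs>0$, the efficiency is $\eta=\mathcal W_{\rm out}/\Qqs$ \cite{brandner,refined}. It measures the output against the quasi-static work, and is distinct from the thermal efficiency.

Write $T=\frac12(T_{\max}+T_{\min})I+\frac12\Delta T\,J$, so that $J$ has operator norm $\norm J=1$. Since $2\Tr S$ is the time derivative of $\log\det\Sigma$, the multiple of $I$ contributes nothing over a cycle. Therefore
\begin{equation}\label{eq:geom}
\Qqs=\frac{k_B\Delta T}{2}\,\A,\qquad \Qdiss\ge\frac{\gamma\,\ell^2}{2t_f},
\end{equation}
where
\[
\A=\int_0^{t_f}\Tr[JS]\,dt,\qquad \ell=\int_0^{t_f}\norm{\dot\Sigma}_g\,dt .
\]
The inequality in \eqref{eq:geom} is an equality at constant speed. The normalization is that of \cite{refined}: $\ell$ is $\sqrt2$ times the $2$-Wasserstein length, and for $n=2$ the quantity $\A$ is the weighted area used there.

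Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $\Sigma$. To each cycle we attach
\begin{equation}\label{eq:D}
D=\min_t\sqrt{\lambda_{n-1}\lambda_n},\qquad
\delta=\frac{\min_t\lambda_n}{D}\in(0,1],\qquad
t_c=\frac{\gamma D}{k_B\Delta T}.
\end{equation}
By eigenvalue interlacing, $\log(2\pi eD)$ is the least entropy of the orthogonal projection of $X_t$ onto a plane, over all planes and all times. For $n=2$ it is the least entropy of the state.

\section{Results and analysis}

\begin{theorem}\label{thm}
Let $n\ge2$ and $\Delta T>0$.

\emph{(a)} Every cycle satisfies
\begin{equation}\label{eq:main}
4\pi D\,|\A|\le\sqrt{1-\delta^2/100}\;\,\ell^2 .
\end{equation}
Hence, if $\Qqs>0$,
\begin{equation}\label{eq:eta}
\eta\le1-\frac{4\pi}{\sqrt{1-\delta^2/100}}\,\frac{t_c}{t_f}<1-4\pi\frac{t_c}{t_f}.
\end{equation}

\emph{(b)} Fix $D>0$, $t_f>0$ and $\delta_0\in(0,1)$. There is a sequence of constant-speed cycles with these values of $D$ and $t_f$, produced by confining traps, along which
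\[
\delta\to\delta_0,\qquad \frac{4\pi D\A}{\ell^2}\to\frac{1-\delta_0^2}{1+\delta_0^2}.
\]

\emph{(c)} Let $3\le k\le n$, and fix $t_f>0$ and $v>0$. There are isentropic cycles of period $t_f$, produced by confining traps, on which the product of the $k$ smallest eigenvalues is constantly $v$ and $\eta$ is arbitrarily close to $1$.
\end{theorem}

By (a), and by (b) with $\delta_0\to0$, the supremum of $\eta$ at given $D$ and $t_f$ is exactly $1-4\pi t_c/t_f$, and it is not attained. Positive work is thus possible at given $D$ if and only if
\begin{equation}\label{eq:speed}
t_f>\frac{4\pi\gamma D}{k_B\Delta T},
\end{equation}
whatever the dimension and the intermediate temperatures. Part (b) also shows that the order $\delta^2$ of the correction in \eqref{eq:main} is optimal. We do not claim that its coefficient is.

The idea behind (a) is to replace $\Sigma$ by a matrix function $Y(\Sigma)$ and to use the Euclidean geometry of $Y$. This change shortens all admissible paths and makes the admissible states a convex set (Sec.~\ref{sec:geom}). Although areas shrink as well, the work per unit area stays below its planar supremum (Sec.~\ref{sec:local}). The Euclidean isoperimetric argument then applies (Sec.~\ref{sec:general}). The scalar inequalities that we need are proved in the Appendix.

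\subsection{Geometric analysis}\label{sec:geom}

Multiplying a cycle by a positive constant leaves $\A$ and $\delta$ unchanged, and multiplies both $\ell^2$ and $D$ by that constant. We may therefore take $D=1$. With $x_i=\frac12\log\lambda_i$, the cycle then lies in
\[
\mathcal S=\{\Sigma:\ x_i+x_j\ge0\text{ for all }i\ne j,\ \ \lambda_n\ge\delta\}.
\]
Below, matrix entries refer to an orthonormal eigenbasis of the state under consideration.

We have $\A=\oint\omega$ for the smooth one-form $\omega(V)=\Tr[J\mathcal L_\Sigma[V]]$. To compute $d\omega$, fix symmetric matrices $S,R$ and consider the vector fields
\begin{equation}\label{eq:VW}
V=S\Sigma+\Sigma S,\qquad W=R\Sigma+\Sigma R .
\end{equation}
Both $\omega(V)$ and $\omega(W)$ are constant, and the Lie bracket of the fields is $\Sigma\Omega-\Omega\Sigma$ with $\Omega=SR-RS$. Hence $d\omega(V,W)=\omega(\Omega\Sigma-\Sigma\Omega)$, that is,
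\begin{equation}\label{eq:curv}
d\omega(V,W)=2\Tr[HSR],\qquad H_{ij}=J_{ij}\tanh(x_i-x_j).
\end{equation}
The matrix $H$ is antisymmetric.

Now define
\begin{equation}\label{eq:F}
F(x)=\begin{cases}e^{x},&x\le0,\\[2pt]
e^{-x}+\dfrac{\sinh2x}{\sqrt{\cosh2x}},&x\ge0,\end{cases}
\qquad\quad q(x,y)=\frac{F(x)-F(y)}{\tanh(x-y)},
\end{equation}
with $q(x,x)=F'(x)$. The function $F$ is $C^1$. Its branch on $x\ge0$ is chosen so that (ii) below is an equality when $x+y=0$.

\begin{lemma}\label{lem:F}
The following hold.

\emph{(i)} $F'(x)\ge\cosh x$ for $x\ge0$, and $F'(x)/F'(-x)$ is increasing on $\mathbb R$.

\emph{(ii)} $2q(x,y)^2\le e^{2x}+e^{2y}$ if $x+y\ge0$ or $x=y$.

\emph{(iii)} $2q(x,y)^2\ge\cosh^2x+\cosh^2y$ if $x,y\ge0$.

\emph{(iv)} $q(\frac r2+u,-\frac r2)^2\ge\cosh r\,\cosh^2u$ if $r>0$ and $u\ge0$.
\end{lemma}

The proof is in the Appendix. By (i), $F$ maps $\mathbb R$ onto $(0,\infty)$ with positive derivative. So
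\[
Y=F(\tfrac12\log\Sigma)
\]
is a $C^1$ diffeomorphism of the positive definite cone. By the Daleckii--Krein formula \cite[Ch.~V]{bhatia}, the derivative of a $C^1$ matrix function multiplies the $(i,j)$ entry by the divided difference of the function at $\lambda_i,\lambda_j$. For $V$ as in \eqref{eq:VW} we have $V_{ij}=(\lambda_i+\lambda_j)S_{ij}$, and so
\begin{equation}\label{eq:dY}
\norm{dY(V)}_2^2=\sum_{i,j}q_{ij}^2S_{ij}^2,\qquad q_{ij}=q(x_i,x_j),
\end{equation}
where $\norm\cdot_2$ is the Frobenius norm.

\begin{lemma}\label{lem:flat}
On $\mathcal S$ we have $\norm{dY(V)}_2^2\le\frac12\norm V_g^2$. The set $Y(\mathcal S)$ is closed and convex.
\end{lemma}

\begin{proof}
Since $\norm V_g^2=\sum_{i,j}(\lambda_i+\lambda_j)S_{ij}^2$, the first claim follows from \eqref{eq:dY} and Lemma~\ref{lem:F}(ii).

The curve $x\mapsto(F(x),F(-x))$ has slope $-F'(-x)/F'(x)$, which is increasing. Its epigraph $\{(F(x),F(y)):x+y\ge0\}$ is therefore convex. Let $\mathcal C\subset\mathbb R^n$ consist of the vectors whose entries are at least $\sqrt\delta$ and whose pairs of entries with distinct indices all lie in this epigraph. Then $\mathcal C$ is closed, convex and invariant under permutations, and $Y(\mathcal S)$ is the set of symmetric matrices with spectrum in $\mathcal C$.

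Such a set is convex by a standard argument (cf.\ \cite{davis}). By Schur's theorem \cite[Ch.~II]{bhatia}, the diagonal of a symmetric matrix in any orthonormal basis is a convex combination of permutations of its spectrum. So every member of $Y(\mathcal S)$ has its diagonal in $\mathcal C$. Writing a convex combination of two members in its own eigenbasis shows that its spectrum lies in $\mathcal C$.
\end{proof}

\subsection{Local analysis}\label{sec:local}

We next bound $d\omega$ in the Euclidean metric of $Y$. The entrywise product in \eqref{eq:curv} must be controlled without a loss that grows with $n$. For this we use the method of positive definite functions \cite{bp}.

\begin{lemma}\label{lem:schur}
Let $J_0$ be a real symmetric matrix with $\norm{J_0}\le1$, and let $u_i\ge0$. The matrix with entries
\[
(J_0)_{ij}\,\frac{\tanh(u_i-u_j)}{\cosh u_i\cosh u_j}
\]
has operator norm at most $1/\sqrt2$.
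\end{lemma}

\begin{proof}
We have $\tanh s=2\sinh(s/2)\,\varphi(s)$, where
\[
\varphi(s)=\frac{\cosh(s/2)}{\cosh s}=\int_{\mathbb R}e^{iks}\,\frac{\cosh(\pi k/2)}{\sqrt2\,\cosh\pi k}\,dk
\]
is the Fourier transform of a probability density. Thus $\tilde J=[(J_0)_{ij}\varphi(u_i-u_j)]$ is an average of unitary conjugates of $J_0$, and $\norm{\tilde J}\le1$.

Let $\alpha,\beta$ be the diagonal matrices with entries
\[
\alpha_i=\sqrt8\,\sinh\tfrac{u_i}2,\qquad \beta_i=\cosh\tfrac{u_i}2-\sqrt3\,\sinh\tfrac{u_i}2 .
\]
Then $\alpha_i\beta_j-\beta_i\alpha_j=\sqrt8\sinh\frac{u_i-u_j}2$. So $H_0=[(J_0)_{ij}\tanh(u_i-u_j)]$ equals $(\alpha\tilde J\beta-\beta\tilde J\alpha)/\sqrt2$, and for any vectors $\xi,\zeta$,
\[
\sqrt2\,|\xi^\top H_0\zeta|\le|\alpha\xi||\beta\zeta|+|\beta\xi||\alpha\zeta|
\le\big(|\alpha\xi|^2+|\beta\xi|^2\big)^{1/2}\big(|\alpha\zeta|^2+|\beta\zeta|^2\big)^{1/2}.
\]
It remains to show that $\alpha_i^2+\beta_i^2\le y^2$, where $y=\cosh u_i$. Since $\alpha_i^2+\beta_i^2=6y-5-\sqrt{3(y^2-1)}$, this amounts to $\sqrt{3(y^2-1)}\ge(y-1)(5-y)$. That is clear for $y\ge5$. For $1\le y\le5$ it follows from
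\[
3(y+1)-(y-1)(5-y)^2=(7-y)(y-2)^2\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:point}
At every $\Sigma\in\mathcal S$, and for all tangent vectors $V,W$,
\[
|d\omega(V,W)|\le2\chi\,\norm{dY(V)}_2\norm{dY(W)}_2,\qquad \chi:=\sqrt{1-\delta^2/100}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to columns.} Suppose that there are weights $m_{ik}>0$ such that, with $M_k=\diag(m_{1k},\dots,m_{nk})$,
\begin{equation}\label{eq:weights}
m_{ik}+m_{ki}\le2q_{ik}^2,\qquad \norm{M_k^{-1/2}HM_k^{-1/2}}\le\chi\qquad\text{for all }i,k.
\end{equation}
Write $V,W$ as in \eqref{eq:VW}, and let $S_k,R_k$ be the columns of $S,R$. Then
\[
|\Tr[HSR]|=\Big|\sum_kR_k^\top HS_k\Big|
\le\chi\Big(\sum_{i,k}m_{ik}R_{ik}^2\Big)^{1/2}\Big(\sum_{i,k}m_{ik}S_{ik}^2\Big)^{1/2}.
\]
Because $S$ is symmetric, $\sum m_{ik}S_{ik}^2\le\sum q_{ik}^2S_{ik}^2$, and likewise for $R$. The lemma then follows from \eqref{eq:curv} and \eqref{eq:dY}.

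\emph{Step 2: choice of weights.} If $\lambda_n\ge1$, take $m_{ik}=\cosh^2x_i$. Then \eqref{eq:weights} holds by Lemmas~\ref{lem:F}(iii) and \ref{lem:schur}.

Otherwise write $\lambda_n=\epsilon=e^{-r}\in[\delta,1)$ and $c=\cosh r$. Then $x_n=-r/2$, and the definition of $\mathcal S$ gives $x_j=r/2+u_j$ with $u_j\ge0$ for all $j<n$. Set
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}2c/(c^2+1),&\epsilon\le2/5,\\ 7/8,&\epsilon>2/5,\end{cases}
\end{equation}
and take $M_k=\diag(p\cosh^2u_1,\dots,p\cosh^2u_{n-1},\nu)$, where
\begin{equation}\label{eq:pnu}
(p,\nu)=\Big(\frac{c+1}2,\ \kappa\Big)\ \text{ for }k<n,\qquad
(p,\nu)=(2c-\kappa,\ \epsilon)\ \text{ for }k=n .
\end{equation}
For $j,k<n$ we have $m_{jk}=\cosh^2\frac r2\cosh^2u_j\le\cosh^2x_j$, so $m_{jk}+m_{kj}\le2q_{jk}^2$ by Lemma~\ref{lem:F}(iii). Next, $m_{jn}+m_{nj}\le2c\cosh^2u_j\le2q_{jn}^2$ by Lemma~\ref{lem:F}(iv). Finally, $m_{nn}=\epsilon=q_{nn}^2$. This verifies the first condition in \eqref{eq:weights}.

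\emph{Step 3: the norm condition.} Separate the last index and write
\[
N:=M_k^{-1/2}HM_k^{-1/2}=\begin{pmatrix}N_0&b\\-b^\top&0\end{pmatrix}.
\]
Lemma~\ref{lem:schur}, applied to a principal submatrix of $J$, gives $\norm{N_0}^2\le1/(2p^2)$. Since $\sum_jJ_{jn}^2\le1$, we also have $|b|^2\le h^2/(p\nu)$, where
\begin{equation}\label{eq:h}
h=\sup_{u\ge0}\frac{\tanh(u+r)}{\cosh u}.
\end{equation}
As $N$ is real and antisymmetric, $\norm N$ is the maximum of $\xi^\top N\zeta$ over orthonormal pairs $\xi,\zeta$, and this value is unchanged when the pair is rotated within its plane. We may thus assume $\zeta_n=0$. Writing $\xi=(\xi_0,\xi_n)$, we get $\xi^\top N\zeta\le\norm{N_0}|\xi_0|+|b||\xi_n|$. Hence
\[
\norm N^2\le\norm{N_0}^2+|b|^2\le E(p,\nu):=\frac{h^2}{p\nu}+\frac1{2p^2}.
\]
The right side depends only on $\epsilon$. In the Appendix we show that, for both pairs in \eqref{eq:pnu},
\begin{equation}\label{eq:E}
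E(p,\nu)\le1-\epsilon^2/100 .
\end{equation}
Since $\epsilon\ge\delta$, this gives the second condition in \eqref{eq:weights}.
\end{proof}

The bound is approached by the small planar cycles found in \cite{refined}, which we now place in $\mathbb R^n$.

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
Let $e_+$ and $e_-$ be coordinate vectors with temperatures $T_{\max}$ and $T_{\min}$. In their plane use the basis $(e_+\pm e_-)/\sqrt2$, and take
\[
\Sigma_0=\begin{pmatrix}1/\delta_0&0\\0&\delta_0\end{pmatrix},\qquad
S=\begin{pmatrix}\delta_0&0\\0&-1/\delta_0\end{pmatrix},\qquad
R=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
In this basis the restriction of $J$ equals $R$. Keep the other coordinates independent, with constant variance $2/\delta_0$. They contribute to neither $\A$ nor $\ell$.

At $\Sigma_0$ the vectors $V,W$ of \eqref{eq:VW} are $g$-orthogonal, and each has squared norm $a=2(\delta_0+1/\delta_0)$. By \eqref{eq:curv}, $|d\omega(V,W)|=\tau a$ with $\tau=(1-\delta_0^2)/(1+\delta_0^2)$. With the appropriate orientation, the loop $\Sigma_0+s(V\cos\phi+W\sin\phi)$ therefore has
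\[
\A=\pi\tau a s^2+O(s^3),\qquad \ell^2=4\pi^2as^2+O(s^3).
\]
As $s\to0$, the quantities in \eqref{eq:D} satisfy $D\to1$ and $\delta\to\delta_0$. Rescale the loop to the prescribed $D$, and traverse it at constant speed in time $t_f$. Then $\dot\Sigma=O(s)$, so the trap is confining for small $s$.
\end{proof}

\subsection{General cycles}\label{sec:general}

We pass from the pointwise bound to cycles of any size by Hurwitz's proof of the isoperimetric inequality (see \cite{osserman}), which also underlies the planar argument of \cite{zhao}. It allows self-intersections.

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
Assume $D=1$ and $\ell>0$. Reparametrize the cycle on $[0,2\pi]$ with constant speed $\ell/2\pi$, which changes neither $\A$ nor $\ell$. Let $Y(\phi)$ be its image and $\bar Y$ the mean of $Y(\phi)$. By Lemma~\ref{lem:flat}, the cone
\[
\bar Y+s\,(Y(\phi)-\bar Y),\qquad 0\le s\le1,
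\]
lies in $Y(\mathcal S)$. Its preimage is a Lipschitz disc in $\mathcal S$ whose boundary is the cycle. Stokes' theorem and Lemma~\ref{lem:point} give
\[
|\A|\le\int_0^{2\pi}\!\!\int_0^1 2\chi s\,\norm{Y-\bar Y}_2\norm{\partial_\phi Y}_2\,ds\,d\phi
=\chi\int_0^{2\pi}\norm{Y-\bar Y}_2\norm{\partial_\phi Y}_2\,d\phi .
\]
Wirtinger's inequality, applied to each entry, gives $\int\norm{Y-\bar Y}_2^2\,d\phi\le\int\norm{\partial_\phi Y}_2^2\,d\phi$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:flat},
\[
|\A|\le\chi\int_0^{2\pi}\norm{\partial_\phi Y}_2^2\,d\phi\le\frac\chi2\cdot2\pi\Big(\frac{\ell}{2\pi}\Big)^2=\frac{\chi\,\ell^2}{4\pi}.
\]
This is \eqref{eq:main}, and \eqref{eq:eta} follows from \eqref{eq:geom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(c)]
In the plane of $e_\pm$, take a smooth cycle of period $t_f$ with determinant $1$ and $\A>0$. Such cycles exist by \cite{olga}, or by \eqref{eq:planar} below. Multiply this cycle by $s>0$, and keep the other coordinates independent with constant variance $(v/s^2)^{1/(k-2)}$. For small $s$, the product of the $k$ smallest eigenvalues is $v$, the full determinant is constant in time, and the trap is confining. Now $\Qqs$ does not depend on $s$, while $\Qdiss$ is proportional to $s$. So $\eta\to1$ as $s\to0$.
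\end{proof}

For two DoF the best constant can be found exactly if we bound the eccentricity $r=\frac12\log(\lambda_1/\lambda_2)$ in place of $\delta$.

\begin{proposition}\label{prop}
Let $n=2$, and fix $D,t_f,r_0>0$. Over all cycles with these values of $D$ and $t_f$, with $\Qqs>0$, and with $r\le r_0$ throughout,
\[
\sup\eta=1-4\pi\,\frac{t_c}{t_f}\coth r_0 .
\]
\end{proposition}

\begin{proof}
Use the coordinates $(r,\theta,z)$ of \cite{refined}, where $z=\log\det\Sigma$ and $\theta/2$ is the angle between the major axis and the hot axis. The expressions for work and dissipation derived there can be written as
\begin{equation}\label{eq:planar}
\begin{gathered}
\omega=\cos\theta\,dr-\tanh r\sin\theta\,d\theta,\qquad d\omega=\tanh^2r\,\sin\theta\;dr\wedge d\theta,\\
g=e^{z/2}\Big[g_0+\cosh r\,\big(\tfrac12dz+\tanh r\,dr\big)^2\Big],\qquad
g_0=\frac{dr^2+\sinh^2r\,d\theta^2}{\cosh r}.
\end{gathered}
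\end{equation}
Since $e^{z/2}\ge D$, the projection of the cycle to the $(r,\theta)$ plane has $g_0$-length at most $\ell/\sqrt D$. The area form of $g_0$ is $\tanh r\,dr\wedge d\theta$, so on $r\le r_0$ the density of $d\omega$ with respect to it is at most $\tanh r_0$ in absolute value.

With $w=e^{i\theta}\tanh(r/2)$ we have $g_0=4|dw|^2/(1-|w|^4)$, and the logarithm of this conformal factor is subharmonic. For such metrics, the inequality of Weil and of Beckenbach and Rad\'o states that a simple closed curve of length $L$ encloses an area of at most $L^2/4\pi$ \cite{br,osserman}. As in \cite{zhao}, a general curve is handled by approximating it with polygons in general position and splitting these into simple loops, whose lengths add. All of this takes place in the disc $r\le r_0$. We obtain $4\pi D|\A|\le\ell^2\tanh r_0$, which gives the upper bound on $\eta$.

The cycles in the proof of Theorem~\ref{thm}(b), with $\delta_0\downarrow e^{-r_0}$, approach this bound.
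\end{proof}

\subsection{Operation at maximum power}

Fix a path with $\A>0$ and traverse it at constant speed. By \eqref{eq:geom}, the power $\mathcal W_{\rm out}/t_f$ is largest at $t_f^*=2\gamma\ell^2/(k_B\Delta T\A)$. There $\eta=1/2$, as found for $n=2$ in \cite{refined}. Theorem~\ref{thm}(a) now gives, in every dimension,
\[
t_f^*>8\pi t_c,\qquad P_{\max}=\frac{\Qqs}{2t_f^*}<\frac{\Qqs}{16\pi t_c}.
\]
Both constants are optimal by Theorem~\ref{thm}(b).

\section{Concluding remarks}

For an overdamped particle in a quadratic trap, the shortest period \eqref{eq:speed} for work extraction is set by the friction, the extreme temperatures and the most tightly confined plane. At a given value of $D$, additional coordinates, baths and couplings neither shorten this period nor raise the supremum of the efficiency. They do remove the speed limit if only the total entropy is constrained, because entropy can then be stored in coordinates that do no work.

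The proof of \eqref{eq:main} uses only that $J$ is symmetric with $\norm J\le1$. By duality, it bounds the trace norm of $\oint\mathcal L_\Sigma[d\Sigma]$ by $\ell^2/(4\pi D)$ for any loop of covariance matrices. This is a statement about Wasserstein geometry that makes no reference to temperatures.

We have not determined the best constant at a fixed $\delta>0$, nor an analogue of Proposition~\ref{prop} for $n\ge3$. The efficiency studied here also leaves out the heat that flows directly between the baths. Sharp bounds that include this heat would be a natural next step.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:F}}

(i) For $x>0$ put $C=\cosh2x$. Then $F'(x)=C^{1/2}+C^{-3/2}-e^{-x}$. Squaring shows that the claim $C^{1/2}+C^{-3/2}\ge\cosh x+e^{-x}$ is equivalent to
\[
2\sinh2x\ge\tfrac32C+\tfrac32-2C^{-1}-C^{-3}=(C-1)\big(\tfrac32+3y+y^2+y^3\big),\qquad y=1/C .
\]
Now
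\[
\frac{2\sinh2x}{C-1}=\frac{2(1+y)}{\sqrt{1-y^2}}\ge2(1+y)\big(1+\tfrac12y^2+\tfrac38y^4\big),
\]
so it suffices that $\frac12-y+\frac34y^4(1+y)\ge0$. This is clear for $y\le\frac12$. For $y\ge\frac12$ the expression is at least $\frac12-y+\frac98y^4$, whose minimum is $\frac12-\frac34(2/9)^{1/3}>0$.

For $x\ge0$ we have $1+F'(x)/F'(-x)=e^x(C^{1/2}+C^{-3/2})$. The logarithmic derivative of the right side is
\[
1+\frac{C^2-3}{C^2+1}\tanh2x>0 .
\]
Replacing $x$ by $-x$ inverts the ratio $F'(x)/F'(-x)$, so the ratio increases on all of $\mathbb R$.

(ii) For $0<b\le a$ let $G(a,b)=(a^2-b^2)/\sqrt{2(a^2+b^2)}$. For $x>y$, with $a=e^x$ and $b=e^y$, the claim reads $F(x)-F(y)\le G(a,b)$. In terms of $s=b/a$,
\[
\partial_aG=\frac{1+3s^2}{\sqrt2\,(1+s^2)^{3/2}},\qquad
-\partial_bG=\frac{s(3+s^2)}{\sqrt2\,(1+s^2)^{3/2}} .
\]
The $s$-derivatives of both expressions are positive multiples of $1-s^2$, so both increase on $(0,1]$ to the value $1$. Two facts follow. First, $b+G(a,b)$ is nondecreasing in $b$. Second, $G(a,b_1)\le G(a,b)+G(b,b_1)$ for $b_1\le b\le a$, as is seen by integrating $\partial_aG(\cdot,b_1)\le\partial_aG(\cdot,b)$ from $b$ to $a$.

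Suppose that $x>y$ and $x+y\ge0$. Then $a>1$, $b\ge1/a$ and $F(x)=1/a+G(a,1/a)$. If $b\le1$, the first fact gives $F(x)\le b+G(a,b)=F(y)+G(a,b)$. If $b>1$, the two facts give
\[
F(x)\le1/b+G(a,1/b)\le1/b+G(b,1/b)+G(a,b)=F(y)+G(a,b).
\]
The case $x=y\ge0$ follows by continuity, and the case $x=y<0$ is an equality.

(iii) Put $m=(x+y)/2$ and $s=(x-y)/2$. For $x\ne y$, part (i) gives
\[
q(x,y)\ge\frac{\sinh x-\sinh y}{\tanh(x-y)}=\frac{\cosh m\,\cosh2s}{\cosh s}.
\]
Since $\cosh2s\ge\cosh^2s$,
\[
2q(x,y)^2\ge2\cosh^2m\,\cosh2s\ge1+\cosh2m\,\cosh2s=\cosh^2x+\cosh^2y .
\]
The case $x=y$ is contained in (i).

(iv) Let $c=\cosh r$ and
\[
\Phi(u)=F(\tfrac r2+u)-F(-\tfrac r2)-\sqrt c\,\cosh u\,\tanh(u+r).
\]
We must show that $\Phi\ge0$. By \eqref{eq:F}, $\Phi(0)=0$. Put $y=\tanh u$ and $\tau_u=\tanh(u+r)$. By (i),
\[
\frac{\Phi'(u)}{\cosh u}\ge\cosh\tfrac r2+y\sinh\tfrac r2-\sqrt c\,\big[1-\tau_u(\tau_u-y)\big].
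\]
We have $\tau_u\ge\tau_0$ and $\tau_u-y=\tau_0(1-y^2)/(1+\tau_0y)\ge\tau_0(1-y)$. So the right side is at least
\[
\cosh\tfrac r2+y\sinh\tfrac r2-\sqrt c\,\big[1-\tau_0^2(1-y)\big].
\]
This is affine in $y$. It equals $\cosh\frac r2-c^{-3/2}\ge0$ at $y=0$, and $e^{r/2}-\sqrt c\ge0$ at $y=1$. Hence $\Phi'\ge0$. \qed

\subsection*{Proof of Eq.~\eqref{eq:E}}

Recall that $\epsilon=e^{-r}$ and $c=\cosh r$, so that $2c\epsilon=1+\epsilon^2$. We first prove two bounds on the quantity in \eqref{eq:h}:
\begin{equation}\label{eq:hb}
h^2\le\frac{c^2}{c^2+1},\qquad h^2\le\frac{0.28}{\epsilon}.
\end{equation}
Let $v=u+r$. By the Cauchy--Schwarz inequality,
\[
\sinh v\le\sinh v\cosh u=\sinh r+\sinh u\cosh v\le c\,\sqrt{1+\sinh^2u\cosh^2v}.
\]
Therefore
\[
\cosh^2u\cosh^2v=\sinh^2v+1+\sinh^2u\cosh^2v\ge(1+c^{-2})\sinh^2v,
\]
which is the first bound. For the second, write
\[
\frac{\tanh^2v}{\cosh^2u}=\frac1\epsilon\,\big(e^{-v}\tanh^2v\big)\,\frac{e^u}{\cosh^2u}.
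\]
The middle factor is largest at $\sinh2v=4$, where it equals $\frac{\sqrt{17}-1}{\sqrt{17}+1}(4+\sqrt{17})^{-1/2}<0.215$. The last factor is largest at $\tanh u=\frac12$, where it equals $3\sqrt3/4<1.3$. The product of these two numbers is below $0.28$.

\emph{The range $\epsilon\le2/5$.} Here $\kappa=2c/(c^2+1)$, and we use the first bound in \eqref{eq:hb}. For the pair $(p,\nu)=(\frac{c+1}2,\kappa)$,
\[
1-E\ge1-\frac c{c+1}-\frac2{(c+1)^2}=\frac{c-1}{(c+1)^2}=\frac{2\epsilon(1-\epsilon)^2}{(1+\epsilon)^4}\ge\frac\epsilon6\ge\frac{\epsilon^2}{100}.
\]
For the pair $(2c-\kappa,\epsilon)$ we have $p=2c^3/(c^2+1)$. Put $y=c^{-2}=4\epsilon^2/(1+\epsilon^2)^2$. Then
\[
1-E\ge1-\frac1{1+\epsilon^2}-\frac{y(1+y)^2}8=\frac y4\Big[1+\epsilon^2-\frac{(1+y)^2}2\Big].
\]
Since $\epsilon^2\ge y/4$ and $y\le0.48$, the bracket is at least $\frac12-\frac34y-\frac12y^2>0.02$. Also $y/4\ge\epsilon^2/2$. Hence $1-E\ge\epsilon^2/100$.

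\emph{The range $2/5<\epsilon<1$.} Here $\kappa=7/8$, and we use the second bound in \eqref{eq:hb}. It suffices to show that $E\le0.99$.

For the first pair, $p=(1+\epsilon)^2/(4\epsilon)$. With $y=1/(1+\epsilon)\le5/7$,
\[
E\le1.28\,y^2+8y^2(1-y)^2 .
\]
The derivative of the right side is $y\,[2.56+16(1-y)(1-2y)]$, which is positive because $(1-y)(1-2y)\ge-\frac18$. The value at $y=5/7$ is less than $0.987$.

For the second pair, $\epsilon p=1-\frac78\epsilon+\epsilon^2\ge\frac{207}{256}$ and $p\ge\frac98$. Therefore
\[
E\le\frac{0.3463}{\epsilon}+\min\Big\{0.765\,\epsilon^2,\ \frac{32}{81}\Big\}.
\]
The convex function $0.3463/\epsilon+0.765\,\epsilon^2$ is below $0.989$ at $\epsilon=2/5$ and below $0.86$ at $\epsilon=3/5$, which covers that interval. For $\epsilon\ge3/5$ we have $E\le0.578+0.396<0.99$. \qed

\end{document}
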